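# Asymptotic distance between Bernstein mixtures and the empirical distribution function on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein estimator of order $m$ of a smooth distribution function on the $d$-dimensional simplex is known to stay within $O(n^{-1/2}m^{-1/4}(\log n)^{3/4})$ of the empirical distribution function. We determine how far this can be improved when the mixture weights are chosen freely after seeing the data. Assume that the density is Lipschitz and that $n^{2/3+\delta}\le m\le n^{2-\delta}$ for some $\delta>0$. We prove almost sure lower bounds, valid for all weights at once, of order $n^{-1/2}m^{-1/4}(\log n)^{1/4}$ for the uniform distance on the simplex and $n^{-1/2}m^{-1/4}(\log n)^{-1/4}$ for the $L^2$ distance. If the density is also bounded away from zero, both bounds are attained, constants included, by Dirichlet mixtures whose densities converge uniformly to the target. The $L^2$ constant is explicit. The uniform constant is explicit up to a universal factor, defined by a one-dimensional extremal problem.

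## 1. The models

Let $d\ge1$ and $\mathcal S:=\{x\in[0,1]^d:\|x\|_1\le1\}$. For $k\in\mathbb N_0^d$ with $\|k\|_1\le m$, put $x_0:=1-\|x\|_1$, $k_0:=m-\|k\|_1$ and $P_{k,m}(x):=m!\prod_{i=0}^d x_i^{k_i}/k_i!$. The Bernstein operator is
$$B_mH(x):=\sum_{\|k\|_1\le m}H(k/m)P_{k,m}(x)=\mathbb E[H(\xi_x)],\qquad x\in\mathcal S,$$
where $m\xi_x\sim\mathrm{Multinomial}(m,x)$.

Let $X_1,X_2,\dots$ be independent, with a density $f$ supported on $\mathcal S$ and cumulative distribution function (c.d.f.) $F$. Let $F_n$ be the empirical c.d.f. The usual Bernstein estimator $F^\star_{n,m}:=B_mF_n$ is one member of the class
$$\mathcal G_m:=\{B_mH:\ H\text{ is a c.d.f. on }\mathbb R^d\}.$$
Differentiation gives
$$\partial_iB_mH=m\sum_{\|k\|_1\le m-1}\{H((k+e_i)/m)-H(k/m)\}P_{k,m-1}.\tag{1}$$
With $\mathrm D:=\partial_1\cdots\partial_d$, it follows that
$$\mathrm DB_mH=\sum_{\|k\|_1\le m-d}w_k\,\frac{m!}{(m-d)!}P_{k,m-d},\tag{2}$$
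where $w_k$ is the mass that $H$ gives to the cube $(k/m,(k+\mathbf 1)/m]$. The function multiplying $w_k$ is a Dirichlet density.

Let $\mathcal D_m$ be the set of c.d.f.s, restricted to $\mathcal S$, of the mixtures (2) in which $(w_k)$ is an arbitrary probability vector. Placing mass $w_k$ at $(k+\mathbf 1)/m$ shows that $\mathcal D_m\subset\mathcal G_m$. This is the multinomial–Dirichlet identity of Olkin and Sobel [11]. We study the distance from $F_n$ to these two classes.

## 2. Overview of the literature

Bernstein density estimation goes back to Vitale [20] on the interval and to Tenbusch [17] on the triangle. Babu, Canty and Chaubey [1] studied $F^\star_{n,m}$ for $d=1$. For a Lipschitz density and suitable $m$, they proved
$$\|F^\star_{n,m}-F_n\|_\infty=O\big((n^{-1}\log n)^{1/2}(m^{-1}\log m)^{1/4}\big)\quad\text{a.s.}\tag{3}$$
Such a bound transfers limit theorems from $F_n$ to its smoothed version. Babu and Chaubey [2] treated dependent data on the hypercube, and Leblanc [9] expanded the mean squared error for $d=1$.

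Ouimet [12] developed the theory on the simplex in every dimension. Theorem 4 of that paper gives (3) for $m$ between the orders $n^{2/3}/\log n$ and $n^2/\log n$. For $m=n$, the rate is $n^{-3/4}(\log n)^{3/4}$. Remark 1 of the same paper proposes the study of Dirichlet mixtures with other weights. These two statements are our starting point. For $d=1$, other weights have been selected by Bayesian methods [13], by minimizing a quadratic distance to $F_n$ [18], and by maximum likelihood [7].

The closest analytic ideas come from binomial deconvolution. Vinayak, Kong, Valiant and Kakade [19] found a resolution of order $(m\log n)^{-1/2}$ for $n$ observations with $m$ trials each. They bounded the degree-$m$ Bernstein coefficients of the $N$th Chebyshev polynomial by $(m+1)e^{N^2/m}$, using a generating function on the unit circle. Lee and Kennedy [10] obtained minimax rates for smooth mixing densities from the spectrum of the Bernstein–Durrmeyer operator. We use both ideas. Exact constants require a coefficient bound on the simplex with essentially half that exponent and no polynomial prefactor (Lemma 7).

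On the probabilistic side, Stute [15] and Deheuvels and Mason [4] described the extreme small increments of the empirical process, and we reprove the parts of that description that we need. Foster, Lyons and Oberhauser [6] and Habermann [8] studied mean square polynomial approximation of Brownian motion, where the profile $\pi^{-1}\sqrt{x(1-x)}$ underlying Theorem 2 already appears. Our construction also uses Smolyak's sparse tensor products [14].

## 3. Contribution, outline and notation

### 3.1. Contribution

For Lipschitz densities and $n^{2/3+\delta}\le m\le n^{2-\delta}$, we show that no choice of weights improves the powers of $n$ and $m$ in (3), and that the power of the logarithm cannot fall below $1/4$. For densities that are also bounded away from zero, we find the exact asymptotics of the smallest uniform and $L^2$ distances. To our knowledge, these results are new even for $d=1$.

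The relevant scale has a simple heuristic explanation. Following $F_n$ up to frequency $N$ along the coordinate axes perturbs the density by about $\sqrt{N/n}$. Expressing this perturbation in the weights multiplies it by about $e^{N^2/(2m)}$. The weights therefore stay nonnegative until $N$ reaches
$$q:=\{m\log(n/\sqrt m)\}^{1/2}.$$

### 3.2. Outline

Sections 4 and 5 contain the statements. The lower bounds are proved in Section 6, and the matching mixtures are constructed in Section 7. Section 8 collects two probabilistic lemmas and two lemmas on polynomials.

### 3.3. Notation

For functions on $\mathcal S$, the norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken over $\mathcal S$. For a function on the lattice, $|\varphi|_\infty:=\max_k|\varphi(k/m)|$ and $|\varphi|_2^2:=m^{-d}\sum_k\varphi(k/m)^2$. The polynomials of total degree at most $N$ form $\mathcal P_N$. We write $x=(x_i,x_{-i})$ to single out a coordinate, and $x_{-i}$ is omitted when $d=1$. Inequalities between vectors are coordinatewise. Let $\mu_n$ be the empirical measure, $\nu_n:=\mu_n-f\,\mathrm dx$ and $W:=F_n-F$.

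The constant $C$ depends only on $f$, $d$ and $\delta$. The constant $c>0$ and the symbols $\lesssim$, $O$, $o$ may also depend on auxiliary objects fixed in a proof. *Eventually* means almost surely for all large $n$. *Negligible* means $O(n^{-A})$ for every $A$. Finally,
$$\varepsilon:=\Big(\frac{\log m}{nq}\Big)^{1/2},\qquad\rho:=(nq)^{-1/2},\qquad h:=m^{-1/2}\log n.$$

## 4. Results for the uniform distance

We use the following assumptions:

- **(A1)** The density $f$ is Lipschitz on $\mathcal S$.
- **(A2)** The order $m=m(n)$ is deterministic, and $n^{2/3+\delta}\le m\le n^{2-\delta}$ for some $\delta>0$ and all large $n$.
- **(A3)** $\min_{\mathcal S}f>0$.

Under (A1), the functions $\partial_iF$ are continuous on $[0,1]^d$ and Lipschitz on $\mathcal S$. Put
$$v_i(x):=\partial_iF(x)\sqrt{x_i(1-x_i)},\qquad M:=\max_{x\in\mathcal S}\sum_{i=1}^d\sqrt{v_i(x)}>0.$$

Let $\kappa$ be the smallest constant such that
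$$\|\psi\|_{L^2(\mathbb R)}\le\kappa\,\|\psi'\|_{L^1(\mathbb R)}\tag{4}$$
for all real Schwartz functions whose Fourier transform $\hat\psi(u):=\int\psi(s)e^{-\mathrm ius}\mathrm ds$ vanishes on $[-1,1]$. Since $|\hat\psi(u)|\le\|\psi'\|_{L^1}/|u|$, Plancherel's identity gives $0<\kappa\le\pi^{-1/2}$.

Let $\mathcal D^f_m$ consist of those members of $\mathcal D_m$ whose density $g$ satisfies
$$\|g-f\|_\infty\le r_n:=m^{-1/2}\log n+n^{-1/2}m^{1/4}(\log n)^{3d+1}.$$
Under (A2), $r_n\to0$ in every dimension.

**Theorem 1** (Smallest uniform distance). *Assume (A1) and (A2).*

*(i) Almost surely,*
$$\liminf_{n\to\infty}\ \varepsilon^{-1}\inf_{G\in\mathcal G_m}\|G-F_n\|_\infty\ge\kappa M.$$

*(ii) If (A3) also holds, then for each of the classes $\mathcal C=\mathcal G_m,\ \mathcal D_m,\ \mathcal D_m^f$,*
$$\inf_{G\in\mathcal C}\|G-F_n\|_\infty\sim\kappa M\,\frac{(\log m)^{1/2}}{n^{1/2}\{m\log(n/\sqrt m)\}^{1/4}}\quad\text{a.s.}$$

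**Corollary 1** (The case $m=n$). *Under (A1) and (A3),*
$$\inf_{G\in\mathcal D_n}\|G-F_n\|_\infty\sim2^{1/4}\kappa M\,n^{-3/4}(\log n)^{1/4}\quad\text{a.s.}$$

**Remark 1.** Part (i) covers densities supported in a rectangle inside $\mathcal S$, the setting proposed for $F^\star_{n,m}$ in [12]. Part (ii) does not, because of (A3). We do not treat the two ends of the range of $m$ allowed in [12], and we do not know a closed form for $\kappa$.

## 5. Results for the $L^2$ distance

Here the constant involves $V:=\pi^{-1/2}\sum_iv_i$, the function that measures the variance reduction of $F^\star_{n,m}$ in [12, Theorem 1].

**Theorem 2** (Smallest $L^2$ distance). *Assume (A1) and (A2).*

*(i) Almost surely,*
$$\liminf_{n\to\infty}\ nq\inf_{G\in\mathcal G_m}\|G-F_n\|_2^2\ge\pi^{-1/2}\int_{\mathcal S}V.$$

*(ii) If (A3) also holds, then for each of the classes $\mathcal C=\mathcal G_m,\ \mathcal D_m,\ \mathcal D_m^f$,*
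$$\inf_{G\in\mathcal C}\|G-F_n\|_2^2\sim\frac{\int_{\mathcal S}V}{n\{\pi m\log(n/\sqrt m)\}^{1/2}}\quad\text{a.s.}$$

The usual weights miss this optimum by an unbounded factor that does not depend on $f$ or $d$.

**Proposition 1** (The usual weights). *Under (A1) and (A2),*
$$n\sqrt m\,\|F^\star_{n,m}-F_n\|_2^2\to(\sqrt2-1)\int_{\mathcal S}V\quad\text{a.s.}$$
*Hence, if (A3) also holds,*
$$\frac{\|F^\star_{n,m}-F_n\|_2^2}{\inf_{G\in\mathcal D_m}\|G-F_n\|_2^2}\sim(\sqrt2-1)\{\pi\log(n/\sqrt m)\}^{1/2}\quad\text{a.s.}$$

**Remark 2.** Minimizing either distance over $\mathcal D_m$ is a convex problem involving only the data. The mixtures constructed in our proofs do depend on $f$, and we do not claim that every minimizer has a consistent density. However, suppose that (A1)–(A3) hold and that a pilot estimator eventually satisfies $\|\tilde f_n-f\|_\infty\le t_n$ for a known sequence $t_n\to0$. The mixtures with $\|g-\tilde f_n\|_\infty\le t_n+r_n$ then eventually include $\mathcal D_m^f$. Minimizing over them gives the optimal distance together with a uniformly consistent density.

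## 6. Proof of the lower bounds

By (A2), we have $q\asymp\sqrt{m\log n}$, $\ 2\log q\sim\log m\asymp\log n$, and $n^{1/3}\le q\le n^{1-\delta/3}$ for large $n$. Also $\varepsilon=o(h)$, and $m^{-1}+n^{-1}(\log n)^A=o(\rho)$ for every $A$. If $\eta>0$ and $N\ge(1+\eta)q$, then
$$h\,e^{-N^2/(2m)}\le h\,(\sqrt m/n)^{1/2+\eta}\lesssim n^{-c}\rho.\tag{5}$$
Lemma 4(a) shows that eventually, for all $x,x'\in\mathbb R^d$,
$$|W(x)-W(x')|\le C\varepsilon\,(q\|x-x'\|_1)^{1/2}+Cn^{-1}\log n.\tag{6}$$

We first use monotonicity to control the coefficients of any $G$ that is close to $F_n$.

**Lemma 1.** *Assume (A1) and (A2), and let $\Omega\subset\mathrm{Int}(\mathcal S)$ be compact. Eventually, every $G\in\mathcal G_m$ can be written as $G=p+B_m\varphi+R$. Here $p\in\mathcal P_q$, the functions $p,\varphi,R$ are bounded by $C$, the remainder $R$ is negligible on $\Omega$ uniformly in $G$, and*
$$|\varphi|_\infty\lesssim h+\|G-F_n\|_\infty,\qquad|\varphi|_2\lesssim h+\|G-F_n\|_2.$$

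**Proof of Lemma 1.** By (6), $F_n$ varies by at most $Ch$ on cubes of side $4h$. Its moving average over cubes of side $h$ is therefore $C$-Lipschitz. Jackson's theorem gives $p_0\in\mathcal P_q$ with $\|F_n-p_0\|_\infty\le C(h+q^{-1})\le Ch$.

Write $G=B_mH$, and let $\Omega'\subset\mathrm{Int}(\mathcal S)$ be a compact neighbourhood of $\Omega$. For a lattice point $a\in\Omega'$ and $z\in[0,1/m)^d$, put $x^\pm:=a\pm(h\mathbf 1+z)$. By Hoeffding's inequality, $\mathbb P(\max_i|\xi_{x,i}-x_i|>h)$ is negligible uniformly in $x$. Since $H$ is monotone with values in $[0,1]$, we get $G(x^-)-h\le H(a)\le G(x^+)+h$. Consequently,
$$|H(a)-p_0(a)|\le Ch+|G-F_n|(x^+)+|G-F_n|(x^-).$$

Take $\varphi:=(H-p_0)\mathbb 1_{\Omega'}$. The bound on $|\varphi|_\infty$ is immediate. For $|\varphi|_2$, square the last display, integrate over $z$ and sum over $a$. Finally, take $p:=B_mp_0$, which lies in $\mathcal P_q$ because $B_m$ does not increase degrees, and $R:=B_m\{(H-p_0)\mathbb 1_{\mathcal S\setminus\Omega'}\}$, which is negligible on $\Omega$ by Hoeffding's inequality. ∎

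**Proof of Theorem 1(i).** Fix $x^*\in\mathrm{Int}(\mathcal S)$ and $\eta\in(0,\kappa)$, and put $\tau_i:=\{x_i^*(1-x_i^*)\}^{1/2}$. Choose $\psi$ as in (4) with $\|\psi'\|_{L^1}=1$ and $\|\psi\|_{L^2}>\kappa-\eta$. After a slight dilation, we may assume that $\hat\psi$ vanishes on $[-1-2\eta',1+2\eta']$ for some $\eta'>0$. Choose also $\tilde\psi\in C_c^\infty(\mathbb R)$ with
$$\|\tilde\psi\|_{L^2}>\kappa-\eta,\qquad\int|\psi'-\tilde\psi'|(s)\,|s|^{1/2}\,\mathrm ds\le\eta.$$

*Step 1: a point with a large fluctuation in each coordinate.* Let
$$Z_{i,a}(s):=\varepsilon^{-1}\{W(a+\tau_is/q,x^*_{-i})-W(a,x^*_{-i})\}.$$
By Fubini's theorem,
$$\int Z_{i,a}\tilde\psi'=-\varepsilon^{-1}\int\tilde\psi\big(q(y_i-a)/\tau_i\big)\mathbb 1\{y_{-i}\le x^*_{-i}\}\,\mathrm d\nu_n(y).\tag{7}$$
We claim that eventually there is a point $x_n$, with $|x_{n,i}-x_i^*|\le1/\log n$, such that
$$\Big|\int Z_{i,x_{n,i}}\tilde\psi'\Big|\ge(\kappa-\eta)\sqrt{v_i(x^*)},\qquad i=1,\dots,d.\tag{8}$$

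Only indices with $v_i(x^*)>0$ need an argument. Select a number of order $q/\log n$ of values $a$ within $1/\log n$ of $x_i^*$, spaced so that the integrands in (7) have disjoint supports. Replace the sample by a Poisson process of intensity $nf$. The variables (7) become independent and centered, with variance asymptotic to $\sigma^2/\log m$, where $\sigma^2:=v_i(x^*)\|\tilde\psi\|_{L^2}^2$.

Their jumps are $O((n\varepsilon)^{-1})=o(1/\log m)$. Their cumulant generating functions at $u\log m$ are therefore $\{\sigma^2u^2/2+o(1)\}\log m$, uniformly in $a$. By the Gärtner–Ellis theorem, each variable exceeds a fixed $t>0$ with probability $m^{-t^2/(2\sigma^2)+o(1)}$. The threshold in (8) is smaller than $\sigma$, so this probability is at least $q^{-1+c}$.

Thus all candidates fail with probability at most $\exp(-q^{c/2})$. Conditioning the Poisson process to have $n$ points multiplies this bound by $O(\sqrt n)$. The Borel–Cantelli lemma proves the claim.

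*Step 2: local limits.* Fix an outcome for which the preceding almost sure statements hold, with $\Omega$ a closed ball around $x^*$. Suppose that, along a subsequence, $G_n\in\mathcal G_m$ and $\varepsilon^{-1}\|G_n-F_n\|_\infty\to\Delta<\infty$. For $s\in\mathbb R^d$, put $x(s):=x_n+q^{-1}(\tau_is_i)_{i\le d}$ and
$$Z^{(n)}(s):=\frac{W(x(s))-W(x_n)}\varepsilon,\qquad\Theta^{(n)}(s):=\frac{(G_n-F)(x(s))-W(x_n)}\varepsilon.$$
By (6) and the Arzelà–Ascoli argument, we may assume that $Z_{i,x_{n,i}}\to Z_i$ locally uniformly, where $|Z_i(t)|\le C|t|^{1/2}$.

For bounded $s$, the quantity $\varepsilon\{Z^{(n)}(s)-\sum_iZ_{i,x_{n,i}}(s_i)\}$ is a signed sum of boundedly many values of $\nu_n$ on boxes of volume $o(1/q)$. It is $o(\varepsilon)$ by Lemma 4(a). Hence $Z^{(n)}(s)\to\sum_iZ_i(s_i)$ locally uniformly. Along a further subsequence, $\Theta^{(n)}\to\Theta$ weak-$*$ in $L^\infty$ of every ball, and
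$$\Big|\Theta(s)-\sum_iZ_i(s_i)\Big|\le\Delta\quad\text{for almost every }s.\tag{9}$$

*Step 3: the limit $\Theta$ is additive.* Let $i\ne j$. By (1), $\partial_i\partial_jG_n$ is a nonnegative combination of the $P_{k,m-2}$. Let $x\in\Omega$ and $z=z_ie_i+z_je_j$ with $|z_i|,|z_j|\le m^{-1/2}$, and put $z_0:=-z_i-z_j$. Then
$$P_{k,m-2}(x+z)P_{k,m-2}(x-z)=P_{k,m-2}(x)^2\prod_{l=0}^d(1-z_l^2/x_l^2)^{k_l}\ge c\,P_{k,m-2}(x)^2.$$
By the arithmetic–geometric mean inequality, $\partial_i\partial_jG_n(x)$ is at most a constant times its average over this square.

The integral over the square is a second difference of $G_n$. It is at most $4\|G_n-F_n\|_\infty$ plus the empirical mass of a box of volume at most $4/m$, so it is $O(\varepsilon)$. Thus $0\le\partial_i\partial_jG_n\lesssim m\varepsilon$ on $\Omega$. Since $\partial_i\partial_jF$ is bounded, we obtain
$$|\partial_i\partial_j\Theta^{(n)}|\lesssim m/q^2\to0$$
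on bounded sets. All mixed second distributional derivatives of $\Theta$ vanish, so $\Theta(s)=\sum_i\Theta_i(s_i)$ almost everywhere. Writing $\operatorname{osc}$ for the essential supremum minus the essential infimum, (9) yields
$$\sum_i\operatorname{osc}(Z_i-\Theta_i)\le2\Delta.\tag{10}$$

*Step 4: each $\Theta_i$ is orthogonal to $\psi'$.* Fix $i$. Every $x$ near $x^*$ can be written as $\ell(\theta)$, where $\theta\in(0,\pi)$ and $\ell$ is a curve (17) through the vertex $e_i$. Put $\Phi_t(x):=\ell(\theta+t/q)$.

Integration against $\psi'(t)\,\mathrm dt$ annihilates trigonometric polynomials in $\theta+t/q$ of degree at most $N:=\lceil(1+\eta')q\rceil$. In the decomposition of Lemma 1, the term $p$ therefore contributes zero. The term $B_m\varphi$ contributes $o(\varepsilon)$ by Lemma 6(b) and (5). The term $R$ is negligible because $\psi'$ decays rapidly. The function $F$ contributes $O(q^{-2})$, since its gradient is Lipschitz and the moments of $\psi'$ vanish. Hence, uniformly for bounded $s$,
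$$\int\varepsilon^{-1}\big\{(G_n-F)(\Phi_t(x(s)))-W(x_n)\big\}\psi'(t)\,\mathrm dt\to0.\tag{11}$$
By (6), the factor multiplying $\psi'(t)$ is $O((1+|t|)^{1/2})$.

Near $x^*$, the map $\Phi_t$ is the flow at time $t/q$ of the smooth field $\{x_i/(1-x_i)\}^{1/2}(e_i-x)$. In the coordinates $s$, and for fixed $t$, it converges locally in $C^1$ to a translation $s\mapsto s+t\beta$, with $\beta_i=1$. Integrate (11) against a test function in $s$, change variables, and apply dominated convergence in $t$. This gives
$$\sum_l\int\Theta_l(s_l+t\beta_l)\psi'(t)\,\mathrm dt=0\quad\text{for almost every }s.$$
The continuous function $s_i\mapsto\int\Theta_i(s_i+t)\psi'(t)\,\mathrm dt$ is thus constant. Its distributional Fourier transform vanishes near the origin, so the constant is zero. In particular, $\int\Theta_i\psi'=0$.

*Conclusion.* By (8) and Step 4,
$$(\kappa-\eta)\sqrt{v_i(x^*)}\le\Big|\int(Z_i-\Theta_i)\psi'\Big|+C\eta\le\tfrac12\operatorname{osc}(Z_i-\Theta_i)+C\eta.$$
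Summing and using (10) gives $\Delta\ge(\kappa-\eta)\sum_i\sqrt{v_i(x^*)}-C\eta$. Let $\eta\to0$ along a sequence, and let $x^*$ range over a countable dense set. ∎

**Proof of Theorem 2(i).** Fix $\eta>0$, an integer $A$, and $\zeta\in C_c^\infty(\mathrm{Int}(\mathcal S))$ with $0\le\zeta\le1$. Let $\Omega$ be the support of $\zeta$. Use the coordinates $x_i=\sin^2(\theta_i/2)$, for which $\mathrm dx_i=\sqrt{x_i(1-x_i)}\,\mathrm d\theta_i$, and put $\chi(\theta):=\zeta(x)\prod_{i=1}^d\{x_i(1-x_i)\}^{1/4}$. The sets
$$I_i:=\{j\in\mathbb Z^d:\ |j_i|\ge(1+2\eta)q,\ \ |j_l|\le A\text{ for }l\ne i\}$$
are disjoint for large $n$. Define
$$(\mathcal JH)_j:=(2\pi)^{-d/2}\int_{(0,\pi)^d}\chi(\theta)H(x(\theta))e^{-\mathrm ij\cdot\theta}\,\mathrm d\theta,\qquad j\in\textstyle\bigcup_iI_i.$$
Bessel's inequality gives $\|\mathcal JH\|_{\ell^2}\le\|H\|_{L^2(\Omega)}$.

We first show that $\mathcal JG$ is small. Since $\rho=o(h)$, it suffices to consider $G\in\mathcal G_m$ with $\|G-F_n\|_2\le h$. Let $N:=\lceil(1+\eta)q\rceil$. Lemma 1, Lemma 6(a) and (5) provide $P\in\mathcal P_N$ with $\|G-P\|_{L^2(\Omega)}=o(\rho)$ and $\|P\|_2\lesssim1$. Nikolskii's inequality gives $\|P\|_\infty\lesssim N^d$.

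For $j\in I_i$, compute $(\mathcal JP)_j$ by integrating first along the curves (17) through $e_i$. On each curve, $P$ is a trigonometric polynomial of degree at most $N$ in $\theta_i$. The other factors, apart from $e^{-\mathrm ij_i\theta_i}$, form a compactly supported function whose derivatives of each order are bounded uniformly. Hence $|(\mathcal JP)_j|\lesssim N^{d+1}(|j_i|-N)^{-r}$ for every $r$, and $\|\mathcal JP\|_{\ell^2}$ is negligible. Uniformly in $G$, we obtain
$$\|G-F_n\|_2\ge\|\mathcal JF_n\|_{\ell^2}-o(\rho).$$

Next, $\mathcal JF_n=\int\Psi\,\mathrm d\mu_n$ with $\Psi(y):=\mathcal J\mathbb 1\{\cdot\ge y\}$. Let $\vartheta$ be the angular coordinates of $y$. Two integrations by parts in $\theta_i$ give
$$\Psi_j(y)=\frac{e^{-\mathrm ij_i\vartheta_i}}{\sqrt{2\pi}\,\mathrm ij_i}\,\gamma_{i,y}(j_{-i})+O(j_i^{-2}),\qquad j\in I_i,$$
where $\gamma_{i,y}$ denotes the orthonormal Fourier coefficients of $\theta_{-i}\mapsto\chi(\vartheta_i,\theta_{-i})\mathbb 1\{\theta_{-i}\ge\vartheta_{-i}\}$.

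Thus $Y:=\sqrt q\,\Psi(X_1)$ is bounded in $\ell^2$. The $\gamma_{i,y}$ are bounded, the index $j_{-i}$ takes finitely many values, and $\vartheta_i$ has a bounded density. Parseval's identity in $\vartheta_i$ therefore gives $\mathbb E|\langle Y,u\rangle|^2\lesssim1/q$ for unit vectors $u$. By Lemma 5, almost surely,
$$\liminf_{n\to\infty}nq\|\mathcal JF_n\|_{\ell^2}^2\ge\frac1{\pi(1+2\eta)}\sum_i\mathbb E\sum_{\|j_{-i}\|_\infty\le A}|\gamma_{i,X_1}(j_{-i})|^2.$$
Parseval's identity also gives
$$\sum_{j_{-i}}|\gamma_{i,y}(j_{-i})|^2=\sqrt{y_i(1-y_i)}\int_{x_{-i}\ge y_{-i}}\zeta(y_i,x_{-i})^2\,\mathrm dx_{-i},$$
whose expectation at $y=X_1$ is $\int\zeta^2v_i$. Let $A\to\infty$, $\eta\to0$ and $\zeta\uparrow1$ along sequences. ∎

## 7. Proof of the upper bounds

We assume (A1)–(A3), except in the proof of Proposition 1. Since $\mathcal D_m^f\subset\mathcal D_m\subset\mathcal G_m$, it suffices to construct members of $\mathcal D_m^f$. Fix $\eta\in(0,1/4)$.

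Call a sequence of random polynomials $U$ *admissible* if, eventually, $U$ has total degree at most $(1-\eta+o(1))q$, vanishes on each hyperplane $x_i=0$ with $1\le i\le d$, and satisfies
$$\|\mathrm DU\|_\infty\lesssim(q/n)^{1/2}(\log n)^{3d+1/2},\qquad\Big|\int_{\mathcal S}\mathrm DU\Big|\lesssim n^{-1/2}(\log n)^{d+1/2}.$$

**Lemma 2.** *Let $U$ be admissible and $a:=\lceil q^{1/2}(\log n)^{2d}\rceil$. Eventually there is $G\in\mathcal D^f_m$ such that, uniformly on $\mathcal S$,*
$$G(x)=F(x)+U(x)-\mathbb 1_{\{d=1\}}U(1)\,x^{a+1}+o(\rho).$$

**Proof of Lemma 2.** The cubes in (2) lie in $\mathcal S$ and cover all but a volume $O(1/m)$ of it. Let $g_0$ be $\mathrm DB_mF$, normalized to have integral one. Its coefficients in the basis $(P_{k,m-d})$ are $f(k/m)+O(1/m)$. They are bounded away from zero, and $\|g_0-f\|_\infty\lesssim m^{-1/2}$. Its c.d.f. is $B_mF+O(1/m)=F+O(1/m)$ on $\mathcal S$.

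Let $\varpi(x):=(d-1)!\,(a+d)\|x\|_1^a$, which is a polynomial probability density on $\mathcal S$. Set
$$g:=g_0+\mathrm DU-\tau\varpi,\qquad\tau:=\int_{\mathcal S}\mathrm DU.$$
Then $\int_{\mathcal S}g=1$ and $\|g-g_0\|_\infty\lesssim(q/n)^{1/2}(\log n)^{3d+1/2}$. Hence $\|g-f\|_\infty\le r_n$ eventually.

The polynomial $g-g_0$ has degree at most $(1-\eta+o(1))q$. Since $(1+\eta)(1-\eta)^2<1-\eta$, Lemma 7 bounds its coefficients in the basis $(P_{k,m-d})$ by a constant times
$$(\log n)^{3d+1}(\sqrt m/n)^{1/2}e^{(1-\eta)q^2/(2m)}=(\log n)^{3d+1}(\sqrt m/n)^{\eta/2}\to0.$$
So all the coefficients of $g$ are eventually positive, and its c.d.f. $G$ belongs to $\mathcal D_m^f$.

On $\mathcal S$, we have $G=F+U-\tau\int_{[0,x]}\varpi+O(1/m)$. Successive integrations give $\int_{[0,x]}\varpi\lesssim a^{1-d}$, so the third term is $o(\rho)$ if $d\ge2$. If $d=1$, it equals $-U(1)x^{a+1}$. ∎

**Proof of Theorem 2(ii).** *Step 1: polynomial step functions.* Parametrize an interval slightly larger than $[0,1]$ by
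$$t(\theta):=-\eta^4+(1+2\eta^4)\sin^2(\theta/2).\tag{12}$$
On $[0,\pi]$, we have $\mathrm dt/\mathrm d\theta=\omega(t):=\{(t+\eta^4)(1+\eta^4-t)\}^{1/2}$. The inverse $\theta(t)$ is bi-Lipschitz on $[0,1]$ and stays away from $0$ and $\pi$.

Let $K$ be an even Schwartz function with $0\le\hat K\le1$, with $\hat K=1$ on $[-1+\eta,1-\eta]$ and $\hat K=0$ outside $[-1,1]$. The function $\varrho(s):=\mathbb 1\{s\ge0\}-\int_{-\infty}^sK$ decays rapidly, and Plancherel's identity gives $\int\varrho^2\le\{\pi(1-\eta)\}^{-1}$. For integers $N\ge1$, let
$$\tilde s_N(t(\theta),y):=\int\mathbb 1\{y\le t(\theta-s/N)\}K(s)\,\mathrm ds.$$
This is an even trigonometric polynomial in $\theta$, hence a polynomial in $t$, of degree at most $N$. For $t,y\in[0,1]$, put $u:=N\{\theta(t)-\theta(y)\}$. The decay of $K$ gives
$$\mathbb 1\{y\le t\}-\tilde s_N=\varrho(u)+O(N^{-2}),\qquad\partial_\theta\tilde s_N=NK(u)+O(N^{-1}).$$
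Define $s_N(t,y):=\tilde s_N(t,y)-\tilde s_N(0,y)(1-t)^N$. It vanishes at $t=0$. Since $|\tilde s_N(0,y)|\lesssim(1+Ny)^{-2}$ and $(1-t)^{N-1}\lesssim(1+Nt)^{-2}$,
$$|\mathbb 1\{y\le t\}-s_N(t,y)|+N^{-1}|\partial_ts_N(t,y)|\lesssim(1+N|t-y|)^{-2}.\tag{13}$$

*Step 2: a sparse tensor product.* Put
$$N:=\lfloor(1-\eta)q\rfloor,\qquad J:=\lfloor\log_2N\rfloor,\qquad N_l:=\lfloor2^{l-J}N\rfloor,\qquad\Lambda:=N(\log n)^{4d}.$$
Let $\Delta_0:=s_{N_0}$ and $\Delta_l:=s_{N_l}-s_{N_{l-1}}$ for $1\le l\le J$. By (13),
$$|\Delta_l|+2^{-l}|\partial_t\Delta_l|\lesssim(1+2^l|t-y|)^{-2}.$$
Define
$$\Gamma(x,y):=\sum_{\substack{l\in\{0,\dots,J\}^d\\2^{\|l\|_1}\le\Lambda}}\ \prod_{i=1}^d\Delta_{l_i}(x_i,y_i),\qquad U(x):=\int\Gamma(x,y)\,\mathrm d\nu_n(y).$$
In each product, at most one index has $2^{l_i}>\sqrt\Lambda$. The total degree of $U$ is thus at most $N+2d\sqrt\Lambda$. There are $O(\log^dn)$ products, so on the unit cube
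$$|\mathrm D\Gamma|\lesssim\Lambda\log^dn,\qquad\int(\mathrm D\Gamma)^2\,\mathrm dy\lesssim\Lambda\log^{2d}n,\qquad\int|\mathrm D\Gamma|\,\mathrm dx\lesssim\log^dn.$$
Lemma 4(b), applied to $\mathrm D\Gamma$ and to $\int_{\mathcal S}\mathrm D\Gamma\,\mathrm dx$, shows that $U$ is admissible. Here and below, the continuity condition of that lemma follows from Markov's inequality for derivatives of polynomials.

*Step 3: the error.* We have $W-U=\int E(\cdot,y)\,\mathrm d\nu_n(y)$, where $E(x,y):=\mathbb 1\{y\le x\}-\Gamma(x,y)$. With $e(t,y):=\mathbb 1\{y\le t\}-s_N(t,y)$, write
$$E(x,y)=\sum_ie(x_i,y_i)\mathbb 1\{y_{-i}\le x_{-i}\}+E_1(x,y).\tag{14}$$
The unrestricted sum over $l$ equals $\prod_is_N(x_i,y_i)$. So $E_1$ consists of the omitted products and of terms with at least two factors $e$. Integrating in either variable, uniformly in the other, we get
$$\int E_1^2\lesssim N^{-2}+\Lambda^{-1}\log^{2d}n=o(N^{-1}),\qquad\int(|E|+E^2)\lesssim N^{-1}.\tag{15}$$
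Also $|E|\lesssim\log^dn$, and Lemma 4(b) yields $\|W-U\|_\infty\lesssim\varepsilon$.

By (15) and Schur's test, $Y:=\sqrt N\,E(\cdot,X_1)\in L^2(\mathcal S)$ is bounded and satisfies $\mathbb E\langle Y,u\rangle^2\lesssim1/N$ for unit vectors $u$. Products of distinct terms of the sum in (14) have expectation $O(N^{-2})$. Hence, boundedly for $x\in\mathrm{Int}(\mathcal S)$,
$$N\,\mathbb E[E(x,X_1)^2]\to\Big(\int\varrho^2\Big)\sum_i\partial_iF(x)\,\omega(x_i).$$
Lemma 5 now gives
$$\limsup_{n\to\infty}nq\|W-U\|_2^2\le\frac1{\pi(1-\eta)^2}\int_{\mathcal S}\sum_i\partial_iF(x)\,\omega(x_i)\,\mathrm dx\quad\text{a.s.}$$
Apply Lemma 2. When $d=1$, we have $W(1)=0$, so $|U(1)|\lesssim\varepsilon$ and the extra term has $L^2$ norm $O(\varepsilon a^{-1/2})=o(\rho)$. Finally, let $\eta\to0$. ∎

For the uniform constant, we add a nonlinear correction to $U$. It is assembled from the following univariate approximations.

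**Lemma 3.** *Fix $i$ and $b\in[0,1]^{d-1}$. Eventually there is a polynomial $T$ of degree at most $(1-\eta)q$ such that $T(0)=0$ and, for $t\in[0,1]$,*
$$|W(t,b)-T(t)|\le\big\{\kappa\sqrt{v_i(t,b)}+C\eta\big\}\varepsilon,\qquad|T'(t)|\lesssim q\varepsilon.$$

**Proof of Lemma 3.** With $t(\theta)$ as in (12), let $Z(\theta):=W(t(\theta),b)$. This function is even, $2\pi$-periodic, and constant near the multiples of $\pi$. Let $\sigma(\theta):=\{\partial_iF(\bar t,b)\,\omega(\bar t)\}^{1/2}$, where $\bar t$ is the point of $[0,1]$ nearest to $t(\theta)$. Then $\sigma$ is continuous.

Choose $\lambda\in\{\pi2^{-j}:j\in\mathbb N\}$ with $\eta^2/2<q\lambda\le\eta^2$. Let $\bar Z$ be the piecewise linear interpolant of $Z$ on $\lambda\mathbb Z$. By (6), $|Z-\bar Z|\le C\eta\varepsilon$ eventually. We claim that, for each fixed integer $A$, eventually
$$\int_{a-A\lambda}^{a+A\lambda}(\bar Z')^2\le\{\sigma(a)+\eta\}^2q\varepsilon^2\qquad\text{for all }a\in\lambda\mathbb Z.\tag{16}$$

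The integral equals $\lambda^{-1}|z|^2$, where $z\in\mathbb R^{2A}$ lists the increments of $Z$ in the window. For a unit vector $u$, the variable $n\langle u,z\rangle$ is a sum of $n$ centered i.i.d. terms, bounded by $2$ and of variance at most $\{\sigma(a)^2+o(1)\}\lambda$. By Bernstein's inequality, it exceeds $\{\sigma(a)+\eta/2\}\{2n\lambda\log(1/\lambda)\}^{1/2}$ with probability at most $\lambda^{1+c}$. A union bound over a fixed fine net of vectors $u$, and over the $O(1/\lambda)$ windows in a period, gives a probability $O(\lambda^c)$.

By the maximal form of Bernstein's inequality, such a bound holds simultaneously for all $n$ in a block $[(1+c')^k,(1+c')^{k+1}]$ that share the same $\lambda$, provided $c'$ is small. In each block, $\lambda$ takes $O(k)$ values, all at most $n^{-1/3}$. The bounds are summable in $k$. Since $2\log(1/\lambda)\sim\log m=nq\varepsilon^2$, this proves (16).

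Let $H$ be a bounded function on $\mathbb R$ with $H'\in L^2$. By (4), the functional $\psi'\mapsto\int H\psi'$ has norm at most $\kappa\|H'\|_{L^2}$ on the corresponding subspace of $L^1$. By the Hahn–Banach theorem, $H$ is therefore within uniform distance $\kappa\|H'\|_{L^2}$ of a bounded function with spectrum in $[-1,1]$.

Apply this, after rescaling, to the function $H_a$ that equals $\bar Z$ on the window in (16) and is extended continuously by constants. We obtain a bounded function $Q_a$, with spectrum in $[-(1-2\eta)q,(1-2\eta)q]$, such that
$$|H_a-Q_a|\le\{\kappa\sigma(a)+C\eta\}\varepsilon.$$
We choose these functions so that $Q_{a+2\pi}=Q_a(\cdot-2\pi)$.

Take a Schwartz function $\chi\ge0$ with integral one and spectrum in $[-1,1]$, and put $\chi_a(\theta):=\eta q\lambda\,\chi(\eta q(\theta-a))$. Poisson summation gives $\sum_a\chi_a=1$. The function $T:=\sum_a\chi_aQ_a$ is periodic with spectrum in $[-(1-\eta)q,(1-\eta)q]$, so it is a trigonometric polynomial.

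The difference $\bar Z-H_a$ vanishes on the window and is at most $C\varepsilon(q|\theta-a|)^{1/2}$ in absolute value outside it. Thus $\sum_a\chi_a|\bar Z-H_a|\le\eta\varepsilon$ if $A=A(\eta)$ is large. As $\sum_a\chi_a\sigma(a)\to\sigma$ uniformly, we get
$$|Z-T|\le(\kappa\sigma+C\eta)\varepsilon.$$
Replacing $T$ by its even part preserves this bound and makes $T$ a polynomial in $t$.

Taylor's formula, (6) and Bernstein's inequality for trigonometric polynomials give
$$\sup|\partial_\theta T|\le q\sup|T(\cdot+1/q)-T|+\frac{\sup|\partial_\theta^2T|}{2q}\le Cq\varepsilon+\tfrac12\sup|\partial_\theta T|.$$
Since $\omega$ is bounded below on $[0,1]$, the bound on the derivative in $t$ follows. Finally, $\sigma\le\sqrt{v_i(t,b)}+C\eta$ for $t\in[0,1]$, and $W(0,b)=v_i(0,b)=0$. The value of $T$ at $t=0$ is therefore at most $C\eta\varepsilon$ in absolute value, and we subtract it. ∎

**Proof of Theorem 1(ii).** Keep $N$, $s_N$, $e$ and $U$ from the proof of Theorem 2(ii). For a fixed integer $L$, let $\pi_b$, with $b\in\{0,1/L,\dots,1\}^{d-1}$, be the product binomial weights of order $L$ on $[0,1]^{d-1}$. They are nonnegative polynomials summing to one, and $\sum_b\pi_b(x_{-i})\|b-x_{-i}\|_1\le dL^{-1/2}$. Put
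$$U_{i,b}(t):=\int s_N(t,y_i)\mathbb 1\{y_{-i}\le b\}\,\mathrm d\nu_n(y).$$
By (13) and Lemma 4(b), $|W(t,b)-U_{i,b}(t)|\lesssim\varepsilon$ and $|U_{i,b}'|\lesssim q\varepsilon$.

In (14), replace $\mathbb 1\{y_{-i}\le x_{-i}\}$ by $\sum_b\pi_b(x_{-i})\mathbb 1\{y_{-i}\le b\}$ and drop $E_1$. The resulting change has squared $L^2(\mathrm dy)$ norm $\lesssim\{L^{-1/2}+o(1)\}/N$, with a constant independent of $L$. For $L=L(\eta)$ large, Lemma 4(b) thus shows that eventually
$$\Big|W(x)-U(x)-\sum_{i,b}\pi_b(x_{-i})\{W(x_i,b)-U_{i,b}(x_i)\}\Big|\le\eta\varepsilon.$$
Increasing $L$ if necessary, we also have $\sum_b\pi_b(x_{-i})\sqrt{v_i(x_i,b)}\le\sqrt{v_i(x)}+\eta$.

Let $T_{i,b}$ be given by Lemma 3. If $b$ has a zero coordinate, then $W(\cdot,b)=U_{i,b}=0$ and we take $T_{i,b}=0$. Define
$$U^\sharp(x):=U(x)+\sum_{i,b}\pi_b(x_{-i})(T_{i,b}-U_{i,b})(x_i).$$
The last two inequalities and Lemma 3 give
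$$|W(x)-U^\sharp(x)|\le\Big\{\kappa\sum_i\sqrt{v_i(x)}+C\eta\Big\}\varepsilon,\qquad x\in\mathcal S.$$

Each added term has degree at most $(1-\eta)q+dL$ and vanishes on the coordinate hyperplanes. Its mixed derivative is $O(q\varepsilon)$. The integral of that derivative over $\mathcal S$ is $O(\varepsilon)$, as one sees by integrating first in $x_i$. So $U^\sharp$ is admissible. When $d=1$, the last display also gives $|U^\sharp(1)|\le C\eta\varepsilon$.

Lemma 2 now provides $G\in\mathcal D_m^f$ with $\|G-F_n\|_\infty\le(\kappa M+C\eta)\varepsilon$ eventually. Let $\eta\to0$. ∎

**Proof of Proposition 1.** Let $E(x,y):=\mathbb 1\{y\le x\}-\mathbb P(\xi_x\ge y)$. Then $F_n-F^\star_{n,m}=\int E(\cdot,y)\,\mathrm d\nu_n(y)+O(1/m)$. Hoeffding's inequality gives $|E(x,y)|\le\sum_ie^{-2m(x_i-y_i)^2}$. By Schur's test, Lemma 5 applies to $Y:=m^{1/4}E(\cdot,X_1)$.

If $\xi'_x$ is an independent copy of $\xi_x$, then
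$$\mathbb E[E(x,X_1)^2]=F(x)-2\,\mathbb EF(x\wedge\xi_x)+\mathbb EF(\xi_x\wedge\xi_x').$$
For independent standard normal variables, $\mathbb E(0\wedge Z)=-(2\pi)^{-1/2}$ and $\mathbb E(Z\wedge Z')=-\pi^{-1/2}$. By a first-order expansion of $F$ and the central limit theorem, $\sqrt m$ times the display converges boundedly to $(\sqrt2-1)V(x)$. This proves the first claim. The second follows from Theorem 2(ii). ∎

## 8. Technical lemmas and tools

The first two lemmas are standard consequences of concentration inequalities.

**Lemma 4.** *Assume that $f$ is bounded.*

*(a) Eventually, every axis-parallel box $Q\subset[0,1]^d$ satisfies*
$$|\nu_n(Q)|\le C\{(\mathrm{vol}(Q)\,n^{-1}\log n)^{1/2}+n^{-1}\log n\}.$$

*(b) Let $K=K_n$ be deterministic kernels on $[0,1]^d\times[0,1]^d$ with $|K|\le b_n$, where $b_n\ge1$, and $\sup_x\int K(x,y)^2\,\mathrm dy\le s_n^2$. Suppose that $|K(x,y)-K(x',y)|\le n^3\|x-x'\|_1$ unless some $y_i$ lies between $x_i$ and $x_i'$. Then, eventually,*
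$$\sup_x\Big|\int K(x,y)\,\mathrm d\nu_n(y)\Big|\le C\{s_n(n^{-1}\log n)^{1/2}+b_nn^{-1}\log n\}.$$

**Proof of Lemma 4.** Bernstein's inequality, a union bound and the Borel–Cantelli lemma prove both claims when the corners of $Q$, or the points $x$, lie on a grid of mesh $n^{-5}$. A general box lies between two grid boxes whose volumes differ by $O(n^{-5})$, which gives (a). In (b), moving $x$ to the grid changes $K$ by $O(n^{-2})$, except on $d$ slabs of width $n^{-5}$. By (a), these slabs have empirical mass at most $Cn^{-1}\log n$. ∎

**Lemma 5.** *Let $\Psi=\Psi_n$ be deterministic maps into separable Hilbert spaces, and let $Y:=\Psi(X_1)$. Suppose that $\|Y\|\lesssim1$ and $\sup_{\|u\|=1}\mathbb E|\langle Y,u\rangle|^2\lesssim n^{-c}$. Then, almost surely,*
$$n\Big\|\int\Psi\,\mathrm d\nu_n\Big\|^2=\mathbb E\|Y\|^2+o(1),\qquad n\Big\|\int\Psi\,\mathrm d\mu_n\Big\|^2\ge\mathbb E\|Y\|^2-o(1).$$

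**Proof of Lemma 5.** Let $Z:=n\|\int\Psi\,\mathrm d\nu_n\|$. Then $\mathbb EZ^2=n(\mathbb E\|Y\|^2-\|\mathbb EY\|^2)$, and $\|\mathbb EY\|^2\lesssim n^{-c}$. View $Z$ as a supremum over unit vectors. Talagrand's inequality for bounded empirical processes [16, Theorem 1.4], with the usual bound on its variance term, gives
$$\mathbb P(|Z-\mathbb EZ|>t)\lesssim\exp\Big(-\frac{c't^2}{n^{1-c}+\mathbb EZ+t}\Big).$$
Since $\mathbb EZ\lesssim\sqrt n$, we get $\mathrm{Var}(Z)=o(n)$ and $Z-\mathbb EZ=o(\sqrt n)$ almost surely. This proves the first claim. For the second, apply the first to the projection of $\Psi$ onto the orthogonal complement of $\mathbb EY$. That projection is centered, and it lowers $\mathbb E\|Y\|^2$ by $O(n^{-c})$. ∎

The last two lemmas bound the effect of $B_m$ at degree $N$ from both sides. For $u\in\mathcal S$ with $u_i=0$, consider the curve
$$\ell(\theta):=\sin^2(\theta/2)\,e_i+\cos^2(\theta/2)\,u,\qquad\theta\in\mathbb R.\tag{17}$$

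**Lemma 6.** *Let $m\ge2$ and $1\le N\le m$ be integers, and let $\varphi$ be a real function on the lattice.*

*(a) The $L^2(\mathcal S)$ distance from $B_m\varphi$ to $\mathcal P_N$ is at most $e^{-N^2/(2m)}|\varphi|_2$.*

*(b) The function $(B_m\varphi)\circ\ell$ is within uniform distance $C(\log m)\,e^{-N^2/(2m)}|\varphi|_\infty$ of a trigonometric polynomial of degree at most $N$.*

**Proof of Lemma 6.** (a) By Derriennic [5], the operator $g\mapsto\frac{(m+d)!}{m!}\sum_k\langle g,P_{k,m}\rangle P_{k,m}$ on $L^2(\mathcal S)$ acts on the orthogonal polynomials of degree $j$ as multiplication by
$$\lambda_j=\prod_{l=0}^{j-1}\frac{m-l}{m+d+1+l}.$$
These numbers are nonincreasing, and $\lambda_{N+1}\le\exp(-\sum_{l\le N}2l/m)\le e^{-N^2/m}$. For $g\perp\mathcal P_N$ with $\|g\|_2=1$, the Cauchy–Schwarz inequality gives
$$\langle B_m\varphi,g\rangle^2\le\sum_k\varphi(k/m)^2\sum_k\langle g,P_{k,m}\rangle^2\le|\varphi|_2^2\,\lambda_{N+1}.$$

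(b) Let $T:=(B_m\varphi)\circ\ell$. For complex $\theta$, the multinomial theorem gives
$$|T(\theta)|\le|\varphi|_\infty\big(|\sin(\theta/2)|^2+|\cos(\theta/2)|^2\big)^m=|\varphi|_\infty\cosh^m(\operatorname{Im}\theta).$$
Take $y:=N/m$. The part of $T$ with frequencies above $N$ is the convolution of $T(\cdot-\mathrm iy)$ with the geometric series $\sum_{j>N}e^{-jy+\mathrm ij\theta}$. The first function is bounded by $|\varphi|_\infty e^{my^2/2}$. The second has $L^1$ norm at most $Ce^{-Ny}\log(2+1/y)$. The negative frequencies are treated in the same way. ∎

**Lemma 7.** *For every $\eta>0$ there are $C_\eta,c_\eta>0$, depending only on $\eta$ and $d$, with the following property. If $p=\sum_k\varphi_kP_{k,m}$ has total degree at most $N\le c_\eta m$, then*
$$\max_k|\varphi_k|\le C_\eta\,e^{(1+\eta)N^2/(2m)}\,\|p\|_\infty.$$

**Proof of Lemma 7.** We start with a known growth estimate, which corresponds to the extremal function of the simplex [3]. If $z\in\mathbb C^{d+1}$, $\sum_jz_j=1$ and $\sum_j|z_j|=\cosh u$ with $u\ge0$, then
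$$|p(z_1,\dots,z_d)|\le e^{Nu}\|p\|_\infty.\tag{18}$$
To see this, write $z_j=w_j^2$. The real and imaginary parts of $w$ are orthogonal, with lengths $\cosh(u/2)$ and $\sinh(u/2)$. Hence $w=\alpha\cos\zeta+\beta\sin\zeta$ at $\zeta=\mathrm iu/2$, for some orthonormal $\alpha,\beta\in\mathbb R^{d+1}$. As a function of $\zeta$, $p(w_1^2,\dots,w_d^2)$ is a trigonometric polynomial of degree at most $2N$, bounded by $\|p\|_\infty$ on the real line. The maximum principle gives (18).

Fix $k$. After permuting the barycentric coordinates, we may assume that $k_0\ge m/(d+1)$. Let $P$ be the form of degree $m$ in $d+1$ variables that agrees with $p$ when $\sum_jz_j=1$. Put $z_0:=k_0/m$ and $z_j:=(k_j/m)e^{\mathrm i\theta_j}$ for $j\ge1$. Then
$$\varphi_kP_{k,m}(k/m)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}P(z)e^{-\mathrm ik\cdot\theta}\,\mathrm d\theta.\tag{19}$$
With $s:=|\sum_jz_j|=1/\cosh u$, homogeneity and (18) give $|P(z)|\le s^me^{Nu}\|p\|_\infty$ for almost every $\theta$.

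For $0\le t<1$, we have
$$\sup_u(tu-\log\cosh u)=\int_0^t\operatorname{artanh}r\,\mathrm dr\le\frac{t^2}{2(1-t^2)}.$$
So, if $\lambda>0$ and $N/m$ are small enough in terms of $\eta$, then $s^{(1-\lambda)m}e^{Nu}\le e^{(1+\eta)N^2/(2m)}$. For the remaining factor $s^{\lambda m}$, observe that
$$1-s^2\ge\frac{2k_0}{m^2}\sum_{j=1}^dk_j(1-\cos\theta_j)\ge\frac cm\sum_{j=1}^dk_j\theta_j^2.$$
It follows that $\int s^{\lambda m}\,\mathrm d\theta\le C_\eta\prod_{j=1}^d(1+k_j)^{-1/2}$. Stirling's formula gives $P_{k,m}(k/m)\ge c\prod_{j=1}^d(1+k_j)^{-1/2}$. Inserting these bounds into (19) proves the lemma. ∎
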